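# Detection boundary for partial effects in Fréchet regression on Bures–Wasserstein manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu & Li (2025b) test for a partial effect in Fréchet regression on the Bures–Wasserstein manifold, and prove consistency at nearly the rate $n^{-1/2}$. We determine how far their test can be improved when the residual spread $\sigma$ is small. Suppose that the matrices have order at least two and that one adjusts for a factor with at least three levels. For almost every configuration of the stratum means, the model permits no partial effect larger than a multiple of $\sigma^2$, and none at all if the errors are independent of the covariates. Under a fourth-moment bound and for large $n$, the minimax detection boundary has order $\sigma^2n^{-1/2}$, whereas the test of Xu & Li requires effects of order at least $\sigma n^{-1/2}$. The boundary is attained by discarding the part of the score that is linear in the residuals. With two strata, or scalar responses, no test can improve on $\sigma n^{-1/2}$.

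*Some key words:* Commutator; Minimax lower bound; Model specification; Optimal transport; Partial effect; Stratification.

## 1. Introduction

Studies of gene co-expression or brain connectivity record one covariance matrix per subject, and ask whether it changes with an exposure once sex, batch or site has been allowed for. In a linear model with residual standard deviation $\sigma$, the smallest detectable effect has order $\sigma n^{-1/2}$, and the effects of the adjustment variables place no restriction on that of the exposure. We show that both facts fail for Fréchet regression under the Bures–Wasserstein metric.

The regression model is due to Petersen & Müller (2019), and Petersen et al. (2021) developed tests in the flat case of univariate distributions. For covariance matrices, Xu & Li (2025a) gave a global test and Xu & Li (2025b) a partial test, which is consistent against effects of size $n^{a-1/2}$ for every $a>0$. The latter paper verifies its assumptions in an example where all matrices commute. Song et al. (2026) test partial effects in general metric spaces, Cai et al. (2026) give nonparametric significance and specification tests, and Nguyen & Uribe (2026) study existence of the fit under signed weights. To our recollection, the first preprint version of Schötz (2022) noted that the linear Fréchet fit can miss a geodesic trend on the sphere. We know of no earlier bound on the effects that the model permits, or determination of how the detection boundary depends on the noise.

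The model requires the conditional Fréchet mean to reproduce itself under a weighted average. In a flat space every linear function does so. We prove that curvature generically removes this freedom, so that a partial effect can exist only when it is balanced by a change in the error distribution. The effect is then of second order in the noise, and can be recovered from second-order functions of the residuals. Under a bound $\sigma^q$ on the $q$th residual moment, $2\le q\le4$, we obtain matching upper and lower bounds of order $\sigma^{q/2}n^{-1/2}$. We also show that the commutative example of Xu & Li cannot be extended to small off-diagonal effects with small independent errors.

The link between curvature and commutators is due to Takatsu (2011). Learning about a mean from second moments, at a cost in robustness, is familiar from quadratic estimating functions (Crowder, 1987). Our testing lower bounds use Le Cam's two-point method (Tsybakov, 2009).

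We write $\mathbb S$ and $\mathbb S_{++}$ for the symmetric and positive definite $d\times d$ matrices, $N=d(d+1)/2$, and $\|\cdot\|$ for the Frobenius norm. Let $[A,B]=AB-BA$, $\operatorname{sym}A=(A+A^\top)/2$, and $\langle A,B\rangle_S=\operatorname{tr}(ASB^\top)$, with norm $\|\cdot\|_S$. Positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, may depend on $d$, the design, the level of the test, and the eigenvalue bound and baseline introduced below. They never depend on $n$ or on the noise level.

## 2. Fréchet regression on the Bures–Wasserstein manifold

### 2.1. General formulation

The squared Bures–Wasserstein distance is
$$W^2(S,Q)=\operatorname{tr}S+\operatorname{tr}Q-2\operatorname{tr}(S^{1/2}QS^{1/2})^{1/2}.$$
The covariate $X$ is bounded, with mean $\mu$ and nonsingular covariance $\Sigma$. The response $Q$ takes values in $\mathcal C=\{S:\Lambda^{-1}I\preceq S\preceq\Lambda I\}$, where $\Lambda>1$. A conditional law of $Q$ is specified at every $x\in\operatorname{supp}X$, and $Q^*(x)$ denotes its Fréchet mean, the minimizer of $E\{W^2(S,Q)\mid X=x\}$.

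With $w(x,X)=1+(x-\mu)^\top\Sigma^{-1}(X-\mu)$, the model is
$$Q^*(x)=\operatorname*{argmin}_{S\in\mathbb S_{++}}F(x,S),\qquad F(x,S)=E\{w(x,X)W^2(S,Q)\},\qquad x\in\operatorname{supp}X.\tag{1}$$
This is Assumption 3 of Xu & Li (2025b). Their Assumptions 1 and 2 hold here by boundedness. Their Assumptions 4 and 5 require the minimizer to be well separated and the Hessian there to be positive definite. Our upper bounds use only (1), while our lower-bound examples satisfy all five assumptions with uniform constants.

### 2.2. Partial-effect setup

Let $X=(Y,Z)$, where $Z$ is the scalar covariate of interest. We consider two kinds of design.

- In a *stratified design*, $Y$ encodes a factor with $K$ levels by $K-1$ indicators. We write $Y=j$, and assume $\pi_j=\operatorname{pr}(Y=j)>0$ and $\operatorname{var}(Z\mid Y=j)>0$. The law of $Z$ may differ between strata.
- In an *independent design*, $Y$ is any bounded vector independent of $Z$.

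Put $s^2=E\{\operatorname{var}(Z\mid Y)\}$ and $U=\{Z-E(Z\mid Y)\}/s$, and let $u$ be the value of $U$ at $x=(y,z)$. In both designs $u$ is affine in $x$ and $E(U\mid Y)=0$. Hence
$$w(x,X)=\tilde w(y,Y)+uU,\tag{2}$$
where $\tilde w$ is the weight for regression on $Y$ alone. In a stratified design $\tilde w(j,l)=1(j=l)/\pi_j$, and we set $\omega_j=E\{U^21(Y=j)\}$, so that $\sum_j\omega_j=1$.

The size and slope of the partial effect are
$$\delta=\sup\|Q^*(y,z)-Q^*(y,z')\|,\qquad b(y)=\frac{E\{UQ^*(X)\mid Y=y\}}{E(U^2\mid Y=y)},$$
with the supremum taken over the support. The null hypothesis is $H_0:\delta=0$.

### 2.3. Optimal transport maps and differentials

Let $T(S,Q)=S^{-1/2}(S^{1/2}QS^{1/2})^{1/2}S^{-1/2}$, the unique positive definite solution of $TST=Q$. We use the following standard facts (Bhatia et al., 2019; Kroshnin et al., 2021). The map $T$ is real analytic, $W(S,Q)=\|T(S,Q)-I\|_S$, and the gradient of $W^2(\cdot,Q)$ is $I-T(\cdot,Q)$. Every law on $\mathcal C$ has a unique Fréchet mean in $\mathbb S_{++}$. With $\|\cdot\|_*$ the nuclear norm,
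$$W^2(LL^\top,L'L'^\top)=\|L\|^2+\|L'\|^2-2\|L^\top L'\|_*\le\|L-L'\|^2.\tag{3}$$

Differentiating $TST=Q$ gives
$$\dot TST+TS\dot T=\dot Q-T\dot ST.\tag{4}$$
Thus $\partial_2T(S,S)=-\partial_1T(S,S)=\ell_S^{-1}$, where $\ell_S(k)=kS+Sk$. Define $J(S,B)=\partial_2T(S,B)\circ\ell_B$ and
$$R(S,B,Q)=T(S,Q)-T(S,B)-J(S,B)\{T(B,Q)-I\}.$$
Both $R$ and its first differential vanish wherever $Q=B$. Therefore, on $\mathcal C^3$,
$$\|R\|+\|\partial_1R\|\le C\|Q-B\|^2,\qquad\|\partial_2R\|\le C\|Q-B\|.\tag{5}$$
For $d=1$, $R$ is identically zero.

The *error* is $\mathcal E=T(Q^*(X),Q)-I$, so that $Q=(I+\mathcal E)Q^*(X)(I+\mathcal E)$. The first-order condition for $Q^*$ is $E(\mathcal E\mid X)=0$. Consequently
$$E\{T(S,Q)\mid X=x\}=T(S,Q^*(x))+e(S,x),\tag{6}$$
where $e(S,x)=E\{R(S,Q^*(x),Q)\mid X=x\}$. We write $\tau^2=E\|Q-Q^*(X)\|^2$ for the noise variance.

### 2.4. Assumptions and examples

A *baseline* is a continuous map $y\mapsto S_y$ from $\operatorname{supp}Y$ into the interior of $\mathcal C$. For bounded functions $b$ with values in $\mathbb S$, define
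$$\begin{aligned}H(y)&=-E\{\tilde w(y,Y)\partial_1T(S_y,S_Y)\},\\(\mathcal Mb)(y)&=H(y)b(y)-E\{U^2\partial_2T(S_y,S_Y)b(Y)\}.\end{aligned}\tag{7}$$
We assume that every $H(y)$ is invertible. This is automatic in a stratified design, where the substitution $b(j)=\ell_{S_j}(k_j)$ gives
$$(\mathcal Mb)(j)=k_j-\sum_l\omega_lJ(S_j,S_l)k_l.\tag{8}$$

We call an effect *$\gamma$-transversal* if $\|\mathcal Mb\|_\infty\ge\gamma\|b\|_\infty$. A stratified baseline is *rigid* if $\mathcal M$ is injective. At a rigid baseline all effects are $\gamma$-transversal for one $\gamma>0$.

**Proposition 1.**

(i) *For any stratified design with $K\ge3$ and $d\ge2$, $\mathcal M$ is injective for all $(S_1,\ldots,S_K)$ outside a closed subset of $\mathbb S_{++}^K$ of Lebesgue measure zero.*

(ii) *For $K=2$ and $T=T(S_1,S_2)$, the kernel of (8) consists of the pairs with $[k_2,T]=0$ and $k_1=k_2T$.*

(iii) *Take an independent design with $Y$ uniform on $[-1,1]^2$, and let $S_y$ be diagonal with entries $\{1.5+k/2+0.1(y_1+y_2)\}^2$, $k=1,\ldots,d$. Then every $H(y)$ is invertible, and $\|\mathcal Mb\|_\infty\ge c\|b^{\rm off}\|_\infty$, where $b^{\rm off}$ is the off-diagonal part of $b$.*

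Up to a fixed rotation, the baseline in (iii) is the null regression function in Example 1 of Xu & Li (2025b).

## 3. Test statistic and minimax theory

### 3.1. The effects permitted by the model

We start with the smallest design, for which no smallness assumption is needed.

**Theorem 1.** *Let $Y,Z\in\{0,1\}$, with all four cells having positive probability. Let $T_Y$ and $T_Z$ be the transport maps from $Q^*(0,0)$ to $Q^*(1,0)$ and $Q^*(0,1)$. If (1) holds, then*
$$\|[T_Y,T_Z]\|^2\le C\tau^2\min(\|T_Y-I\|,\|T_Z-I\|),$$
*where $C$ depends only on $d$, $\Lambda$ and the cell probabilities.*

Two effects that do not commute therefore force a positive lower bound on the noise. The next result covers both kinds of design in Section 2.2.

**Theorem 2.** *Fix a baseline and $\gamma>0$. There are $r_0,C>0$ with the following property. Suppose that (1) holds, the effect is $\gamma$-transversal, $\sup_x\|Q^*(x)-S_y\|\le r_0$ and $\tau\le r_0$. Then $\delta\le C\tau^2$. If also $\mathcal E$ is independent of $Z$ given $Y$, then $\delta=0$.*

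Both examples of Xu & Li (2025b) have errors independent of $X$ and regression functions with fixed eigenvectors. By Proposition 1(iii) and Theorem 2, their Example 1 cannot be modified to have a small effect with a fixed off-diagonal fraction, once the errors are small enough. At a rigid baseline, small errors are not required.

**Corollary 1.** *Fix a rigid baseline. Let $V$ be a centred symmetric random matrix, independent of $X$, with operator norm at most one. For every $\lambda\in[0,1)$ outside a set with no accumulation point in $[0,1)$, there is $r_\lambda>0$ such that the following holds. If $Q=(I+\lambda V)g(X)(I+\lambda V)$ satisfies (1) and $\sup_x\|g(x)-S_y\|\le r_\lambda$, then $g$ does not depend on $z$.*

### 3.2. Test statistic

From now on the design is stratified, and we observe $n$ independent copies of $(X,Q)$. Let $\bar Q_j$ be the Fréchet mean of $Q$ given $Y=j$, which is the population fit of the reduced model. The effect size used by Xu & Li (2025b) is
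$$\Delta=\{E\|Q^*(X)-\bar Q_Y\|^2\}^{1/2}.$$
Let $\hat Q_j$ be the empirical Fréchet mean in stratum $j$, and $\bar Z_j$ the average of $Z$ there. Define
$$\hat\theta_j=\frac1n\sum_{i=1}^n(Z_i-\bar Z_{Y_i})R(\hat Q_j,\hat Q_{Y_i},Q_i),\qquad\mathcal R_n=\max_j\|\hat\theta_j\|,\tag{9}$$
with $\mathcal R_n=0$ if a stratum is empty. The ordinary score has $T(\hat Q_j,Q_i)$ in place of $R$. The statistic (9) removes its linear part, which is the whole score when $d=1$.

### 3.3. The detection boundary

Given a design, a baseline and $r>0$, let $\mathscr P_q(\sigma)$ be the class of laws satisfying (1) and
$$\max_j\|\bar Q_j-S_j\|\le r,\qquad E\|Q-\bar Q_Y\|^q\le\sigma^q.$$
These two conditions concern only the law of $(Y,Q)$. Fix $\alpha\in(0,1/2)$. Let $a_n^*$ be the infimum of those $a>0$ for which some test has level $\alpha$ over the null laws in $\mathscr P_q(\sigma)$, and power at least $1-\alpha$ at every member with $\Delta\ge a$.

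**Theorem 3.** *Fix a rigid baseline. There are positive constants $r,\sigma_0,n_0,c,C,C_1$ such that the following hold for $q\in[2,4]$ and $0<\sigma\le\sigma_0$.*

(i) *Every law in $\mathscr P_q(\sigma)$ has $\Delta\le C\sigma^2$, and has $\Delta=0$ if $\mathcal E$ is independent of $Z$ given $Y$. Some law in $\mathscr P_2(\sigma)$ has $\Delta\ge c\sigma^2$.*

(ii) *For $n\ge n_0$, the test that rejects when $\mathcal R_n>C_1\sigma^{q/2}n^{-1/2}$ has level $\alpha$, and has power at least $1-\alpha$ whenever $\Delta\ge C\sigma^{q/2}n^{-1/2}$.*

(iii) *For $n\ge\sigma^{-q}$, we have $a_n^*\ge c\sigma^{q/2}n^{-1/2}$.*

*In particular, $a_n^*\asymp\sigma^{q/2}n^{-1/2}$ for $n\ge\max(n_0,\sigma^{-q})$.*

By Proposition 1(i), this applies to almost every baseline when $K\ge3$ and $d\ge2$. Neither condition can be relaxed.

**Proposition 2.** *Suppose that the matrices $T(S_1,S_j)$ commute, as they do whenever $K\le2$ or $d=1$. Then, for small $\sigma$, all $q\ge2$ and all $n$, we have $a_n^*\ge c\sigma n^{-1/2}$. Moreover, some law in $\mathscr P_q(\sigma)$ has $\Delta\ge c\sigma$.*

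### 3.4. Asymptotic power of the test of Xu & Li

Let $\hat Q_n(x)$ minimize the empirical version $F_n(x,\cdot)$ of $F(x,\cdot)$. Let $\hat H_j$ be the Hessian at $\hat Q_j$ of the average of $W^2(\cdot,Q_i)$ over stratum $j$. In a stratified design the statistic of Xu & Li (2025b) is
$$\mathcal T_n=\sum_{i=1}^n\|\hat H_{Y_i}\{\hat Q_n(X_i)-\hat Q_{Y_i}\}\|^2.$$
We use one property of their critical value $\hat q_{1-\alpha}$, established in the proof of their Theorem 3. Under a fixed null law satisfying their assumptions, it converges in probability to the $1-\alpha$ quantile of the limit law of $\mathcal T_n$.

**Theorem 4.** *In the setting of Theorem 3, fix $q$, $\sigma$ and $h>0$. For all large $n$ there are laws $P_n\in\mathscr P_q(\sigma)$ with $\Delta\ge hn^{-1/2}$ such that*
$$\limsup_{n\to\infty}P_n(\mathcal T_n>\hat q_{1-\alpha})\le\alpha+Ch/\sigma.$$

Take $q=4$ and let $h$ be a large multiple of $\sigma^2$. The test (9) then has power at least $1-\alpha$ uniformly over the class, while the worst-case limiting power of $\mathcal T_n$ is at most $\alpha+O(\sigma)$. For a small effect $\Delta$, the worst-case sample size falls from order at least $\sigma^2/\Delta^2$ to order $\sigma^4/\Delta^2$, and can fall no further.

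*Remark 1.* The gain comes entirely from model (1). If $Z$ alters the dispersion without altering $Q^*$, the model can fail and (9) can reject. The results therefore also measure how restrictive the model is.

*Remark 2.* The threshold in Theorem 3(ii) uses $\sigma$ and a constant that we have not made explicit. We do not prove a matching lower bound for $n<\sigma^{-q}$ or under moment bounds of order above four. The detection boundary for continuous $Y$ is also left open.

## Appendix A. Proof of Theorem 1

Lemmas 1 and 2, used throughout the proofs, are in Appendix G.

Write $B_{yz}=Q^*(y,z)$, which lies in $\mathcal C$ by Lemma 1. For a function $\varphi$ on the four cells, $E\{w(x,X)\varphi(X)\}$ is its least squares affine fit. The residual in each cell is a nonzero multiple of the contrast $\varphi_{00}-\varphi_{10}-\varphi_{01}+\varphi_{11}$.

Take $\varphi(x')=E\{T(Q^*(x),Q)\mid X=x'\}$. Its value at $x$ is $I$, and by (1) so is its fit. Its contrast therefore vanishes. By (5) and (6), whenever $S$ is one of the four cell means,
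$$T(S,B_{00})-T(S,B_{10})-T(S,B_{01})+T(S,B_{11})=O(\tau^2).\tag{10}$$

Put $T_{YZ}=T(B_{00},B_{11})$ and $a=\|T_{YZ}-T_Y\|_{B_{00}}$. With $S=B_{00}$, (10) gives
$$T_{YZ}-T_Y=T_Z-I+O(\tau^2),\qquad a\le W(B_{00},B_{01})+C\tau^2.$$
With $S=B_{10}$, (10) and (3) give $W(B_{00},B_{01})\le W(B_{10},B_{11})+C\tau^2$. Also $W(B_{10},B_{11})\le a$ by (3). Hence
$$0\le a^2-W^2(B_{10},B_{11})\le C\tau^2a.$$

Let $M=B_{00}^{1/2}T_YT_{YZ}B_{00}^{1/2}$ have polar decomposition $M=PO$. By (3), the middle expression equals
$$2(\operatorname{tr}P-\operatorname{tr}M)=\|P^{1/2}(I-O)\|^2\ge c\|P-M\|^2\ge\tfrac c4\|M-M^\top\|^2.$$
Now $M-M^\top=B_{00}^{1/2}[T_Y,T_{YZ}]B_{00}^{1/2}$ and $[T_Y,T_{YZ}]=[T_Y,T_Z]+O(\tau^2)$. Thus
$$\|[T_Y,T_Z]\|^2\le C\tau^2(\|T_Z-I\|+\tau^2).$$
The last $\tau^2$ can be dropped. This is immediate if $\|T_Z-I\|\ge\tau^2$, and otherwise follows from $\|[T_Y,T_Z]\|\le C\|T_Z-I\|$. Exchanging $Y$ and $Z$ completes the proof. ∎

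## Appendix B. Proofs of Theorem 2 and Corollary 1

By (6), the first-order condition for (1) is the hypothesis of Lemma 2 with $\Psi=T$ and $g=Q^*$. By (5) we may take $\eta=Cr_0$. Put
$$m(y)=E\{Q^*(X)\mid Y=y\},\qquad\rho(y)=E\{UR(m(y),Q^*(X),Q)\}.$$
Lemma 2 and transversality give
$$c\gamma\delta\le\|\mathcal Mb\|_\infty\le\|\rho\|_\infty+Cr_0\delta.$$
If $\delta=0$, then $b=0$ and the lemma gives $\rho=0$. For small $r_0$ we have therefore shown
$$\delta\le C\|\rho\|_\infty,\qquad\text{and}\qquad\rho=0\ \text{ if }\ \delta=0.\tag{11}$$
Since $\|\rho\|_\infty\le C\tau^2$ by (5), the first assertion follows.

For the second, put $G(S,B,\mathcal E)=T\{S,(I+\mathcal E)B(I+\mathcal E)\}-T(S,B)$. By (6),
$$\rho(y)=E\{UG(m(y),Q^*(X),\mathcal E)\}.$$
Under conditional independence, this expectation becomes zero when $Q^*(X)$ is replaced by $m(Y)$. The function $G$ is smooth and vanishes at $\mathcal E=0$, and $I+\mathcal E$ ranges over a compact subset of $\mathbb S_{++}$. Its derivative in $B$ is therefore $O(\|\mathcal E\|)$. Hence $\|\rho\|_\infty\le C\tau\delta$, and (11) forces $\delta=0$ for small $r_0$.

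For the corollary, $Q^*=g$ because $EV=0$. Model (1) implies the hypothesis of Lemma 2 with $e=0$ and
$$\Psi_\lambda(S,B)=E\,T\{S,(I+\lambda V)B(I+\lambda V)\}.$$
Each $H_{\Psi_\lambda}(j)$ is an average of Hessians of $W^2$, and so is positive definite by the proof of Lemma 1. The determinant of $\mathcal M_{\Psi_\lambda}$ is analytic in $\lambda\in(-1,1)$ and nonzero at $0$, so its zeros are isolated. At any other $\lambda$, Lemma 2 gives $\delta\le C_\lambda r_\lambda\delta$. Choose $r_\lambda<1/C_\lambda$. ∎

## Appendix C. Proof of Theorem 3

### C.1. Population bounds

Let $f_j(S)=E\{W^2(S,Q)\mid Y=j\}$ and $x=(j,z)$. By (1), (2) and $E(U\mid Y)=0$,
$$\nabla f_j(Q^*(x))=uE[U\{T(Q^*(x),Q)-T(Q^*(x),\bar Q_Y)\}]=O(\sigma).$$
Since $E(\mathcal E\mid X)=0$, we also have
$$\nabla f_j(Q^*(x))=E\{T(Q^*(X),Q)-T(Q^*(x),Q)\mid Y=j\}=O(\delta).$$
Lemma 1 now gives
$$\sup_x\|Q^*(x)-\bar Q_j\|\le C\min(\sigma,\delta).\tag{12}$$
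Thus $\tau\le C\sigma$ and $\Delta\le C\delta$, and Theorem 2 applies if $r$ and $\sigma_0$ are small. This proves the first sentence of (i).

Let $D=\|Q-\bar Q_Y\|$ and $\theta_j=sE\{UR(\bar Q_j,\bar Q_Y,Q)\}$. In passing from $\rho(j)$ to $\theta_j/s$, the first two arguments of $R$ move by $O(\delta)$, by (12). Along this segment the derivatives of $R$ in those arguments are $O(D+\sigma)$, by (5). Hence $\theta_j/s=\rho(j)+O(\sigma\delta)$. For small $\sigma_0$, (11) yields
$$\max_j\|\theta_j\|\ge c\Delta,\qquad\theta_1=\cdots=\theta_K=0\ \text{ under }H_0.\tag{13}$$

### C.2. Upper bound

We have $ED^2\le\sigma^2$ and, as $D$ is bounded, $ED^4\le C\sigma^q$. With probability tending to one, each stratum size $n_j$ is at least $n\pi_j/2$. Work on this event. Lemma 1, applied to the empirical law in stratum $j$, gives
$$\|\hat Q_j-\bar Q_j\|\le C\Big\|n_j^{-1}\sum_{i:Y_i=j}\{T(\bar Q_j,Q_i)-I\}\Big\|.$$
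Given the $Y_i$, the summands are independent and centred, with second moments at most $C\sigma^2$. So $\zeta=\max_j\|\hat Q_j-\bar Q_j\|$ has conditional second moment at most $C\sigma^2/n$. By (5),
$$\begin{aligned}\|\hat\theta_j-\theta_j\|\le{}&C\zeta\Big(\zeta+\frac1n\sum_iD_i\Big)+C\max_l|\bar Z_l-E(Z\mid Y=l)|\,\frac1n\sum_iD_i^2\\&+\Big\|\frac sn\sum_iU_iR(\bar Q_j,\bar Q_{Y_i},Q_i)-\theta_j\Big\|.\end{aligned}$$
By Markov's inequality the first two terms are $O_p(\sigma^2n^{-1/2})$, uniformly over the class and over $\sigma$. The third has second moment at most $CED^4/n\le C\sigma^q/n$.

Since $\sigma^2\le\sigma^{q/2}$, there are $C_1,n_0$ such that, for $n\ge n_0$,
$$\operatorname{pr}\Big(\max_j\|\hat\theta_j-\theta_j\|>C_1\sigma^{q/2}n^{-1/2}\Big)\le\alpha.$$
Together with (13), this proves (ii).

### C.3. Lower bound

Write $\mathrm D_S$ for the point mass at $S$. Let $\kappa>0$ be a small constant, put $p=\kappa\sigma^q$, and define
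$$\mu_j=\frac{1-p}2\{\mathrm D_{(1+\kappa\sigma)^2S_j}+\mathrm D_{(1-\kappa\sigma)^2S_j}\}+\frac p2(\mathrm D_{\Lambda I}+\mathrm D_{I/\Lambda}),\qquad\nu=\frac12(\mathrm D_{\Lambda I}-\mathrm D_{I/\Lambda}).$$
For $0\le t\le p/\sup|u|$, let $P_t$ give $Q$ the conditional law $\mu_j+tu\nu$ at $x=(j,z)$. Then $P_0$ is a null law.

The conditional law is affine in $x$, and $w$ reproduces affine functions. Hence $F(x,S)=E\{W^2(S,Q)\mid X=x\}$ for every $S$, so (1) holds. Lemma 1 gives Assumptions 4 and 5 of Xu & Li with uniform constants.

Given $Y=j$ alone, $Q$ has law $\mu_j$. The first two atoms contribute zero to $\nabla f_j(S_j)$, so $\|\bar Q_j-S_j\|\le Cp$. Therefore
$$ED^q\le(C\kappa\sigma+Cp)^q+Cp\le\sigma^q$$
for small $\kappa$, and $P_t\in\mathscr P_q(\sigma)$.

Since $T(S,aI)=a^{1/2}S^{-1/2}$, the gradient of $F(x,\cdot)$ at $\bar Q_j$ is
$$-\tfrac12tu(\Lambda^{1/2}-\Lambda^{-1/2})\bar Q_j^{-1/2}.$$
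Lemma 1 gives $\Delta(P_t)\asymp t$. Taking $q=2$ and the largest permitted $t$ completes (i).

Finally, $\chi^2(P_t,P_0)=t^2/p$. If $n\ge\sigma^{-q}$, then $t=c_1(p/n)^{1/2}$ is permitted for a small constant $c_1$. The total variation distance between the two laws of the sample is at most $(e^{c_1^2}-1)^{1/2}/2$, which is below $1-2\alpha$ for small $c_1$. No level-$\alpha$ test then has power $1-\alpha$ at $P_t$. This proves (iii). ∎

## Appendix D. Proof of Theorem 4

Take the laws of Appendix C.3 with $t=t_n=C_2hn^{-1/2}$, where $C_2$ is large enough that $\Delta\ge hn^{-1/2}$. Let $\hat U_i$ be $Z_i-\bar Z_{Y_i}$, scaled to have mean square one. Let $\hat\mu_j$ be the empirical law of the responses in stratum $j$, and $\hat\nu=n^{-1}\sum_i\hat U_i\mathrm D_{Q_i}$. The sample version of (2) is
$$F_n(X_i,S)=\int W^2(S,Q)\,d(\hat\mu_{Y_i}+\hat U_i\hat\nu).$$

The $\hat U_i$ sum to zero within strata. Hence, for any function $\varphi$ on the finite support of $Q$,
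$$n^{1/2}\int\varphi\,d\hat\nu=n^{-1/2}\sum_iU_i\Big\{\varphi(Q_i)-\int\varphi\,d\mu_{Y_i}\Big\}+o_p(1).$$
By Lindeberg's theorem, this converges jointly in $\varphi$ to a Gaussian limit with mean $C_2h\int\varphi\,d\nu$ and variance $\sum_l\omega_l\operatorname{var}_{\mu_l}(\varphi)$. In particular, $\hat\nu$ has total variation $O_p(n^{-1/2})$.

Lemma 1 and a Taylor expansion of the first-order condition now give, uniformly over $i$ with $Y_i=j$,
$$\hat H_j\{\hat Q_n(X_i)-\hat Q_j\}=\hat U_i\int T(\bar Q_j,Q)\,d\hat\nu+O_p(n^{-1}).$$
Thus $\mathcal T_n$ converges in law to $\|G+\beta\|^2$. Here $G$ is a centred Gaussian vector in $\mathbb S^K$ whose law does not depend on $h$, and $\|\beta\|\le Ch$.

The first two atoms of $\mu_1$ give $\operatorname{var}_{\mu_1}\{\operatorname{tr}T(\bar Q_1,Q)\}\ge c\sigma^2$. The $1-\alpha$ quantile $a$ of $\|G\|$ is therefore at least $c\sigma$. We have $\hat q_{1-\alpha}\to a^2$ in probability under $P_0$. The same holds under $P_{t_n}$, because the chi-squared divergences of the sample laws are bounded.

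A change of variables in the Gaussian density on the support of $G$ shows that $\operatorname{pr}(\|G\|\le va)\ge v^{KN}(1-\alpha)$ for $0\le v\le1$. Taking $v=(1-\|\beta\|/a)_+$ gives
$$\operatorname{pr}(\|G+\beta\|>a)\le\alpha+KN\|\beta\|/a\le\alpha+Ch/\sigma.\qquad∎$$

## Appendix E. Proof of Proposition 1

### E.1. Two identities and part (ii)

Let $T=T(S,B)$, let $k,k'\in\mathbb S$, and write $J(S,B)k'=k'T+D$. By (4), $\Omega=DST$ is skew-symmetric. Symmetry of $k'T+D$ then gives
$$\Omega T^{-1}S^{-1}+S^{-1}T^{-1}\Omega=-[k',T].\tag{14}$$
This equation determines $\Omega$, because $T^{-1}S^{-1}$ has positive eigenvalues. In particular, $D=0$ if and only if $[k',T]=0$.

Since $\|k'T\|_S=\|k'\|_B$ and $\langle D,k'T\rangle_S=\operatorname{tr}(\Omega k')=0$,
$$\|J(S,B)k'\|_S^2=\|k'\|_B^2+\|D\|_S^2.\tag{15}$$
Since $2\langle D,k\rangle_S=\operatorname{tr}(\Omega[T^{-1},k])$,
$$\|k\|_S^2+\|k'\|_B^2-2\langle k,J(S,B)k'\rangle_S=\|k-k'T\|_S^2-\operatorname{tr}(\Omega T^{-1}[k,T]T^{-1}).\tag{16}$$

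For $K=2$, the kernel equations are $k_1=J(S_1,S_2)k_2$ and $k_2=J(S_2,S_1)k_1$. By (15), neither map decreases the norm. Both must therefore preserve it, which gives $[k_2,T]=0$ and $k_1=k_2T$. The converse follows from (14) and $T(S_2,S_1)=T^{-1}$.

### E.2. Part (i)

The determinant of (8) is analytic on the connected set $\mathbb S_{++}^K$. It suffices to find one point where it is nonzero.

The quantity $-2\langle k,J(S,B)k'\rangle_S$ is the mixed second derivative of the symmetric function $W^2(S,B)$ in the directions $\ell_S(k)$ and $\ell_B(k')$. Hence (8) is self-adjoint for the inner product $\sum_j\omega_j\langle\cdot,\cdot\rangle_{S_j}$. Its quadratic form is
$$\mathcal Q(k)=\frac12\sum_{j,l}\omega_j\omega_lp_{jl},$$
where $p_{jl}$ is (16) evaluated at $(S,B,k,k')=(S_j,S_l,k_j,k_l)$.

Let $A_2=\operatorname{diag}(1,\ldots,d)$, let $A_3$ have all entries one, and let the other $A_j$ be zero. Put $L_j=I+\epsilon A_j$ and $S_j=L_j^2$. At $\epsilon=0$,
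$$\mathcal Q(k)=\sum_j\omega_j\|k_j\|^2-\Big\|\sum_j\omega_jk_j\Big\|^2.$$
So for small $\epsilon$, $\mathcal Q$ is positive definite on the subspace $\sum_j\omega_jk_j=0$, of dimension $(K-1)N$. We find a subspace of dimension $N$ on which it is negative definite, which proves nonsingularity.

Put $T_{jl}=T(S_j,S_l)$. The matrix $G=L_lL_j^{-1}$ satisfies $GS_jG^\top=S_l$, and its skew part $G^-$ is $O(\epsilon^2)$. Because $G^-+(G^-)^\top=0$,
$$(\operatorname{sym}G)S_j(\operatorname{sym}G)=S_l+O(\epsilon^3),\qquad\text{so}\qquad T_{jl}=G-G^-+O(\epsilon^3).$$

For a scalar $a$ and a traceless $V\in\mathbb S$, set
$$k_j=aL_j^{-1}+\epsilon\operatorname{sym}(VL_j^{-1}).$$
The following expansions are uniform over $a^2+\|V\|^2=1$. First,
$$L_l^{-1}T_{jl}=L_j^{-1}-G^-+O(\epsilon^3),\qquad\operatorname{sym}\{\operatorname{sym}(VL_l^{-1})T_{jl}\}=V-\epsilon\operatorname{sym}(VA_j)+O(\epsilon^2).$$
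Hence $\operatorname{sym}(k_lT_{jl})=k_j+O(\epsilon^3)$. Second, both $[k_j,T_{jl}]$ and $[k_l,T_{jl}]$ equal $\epsilon^2\Theta_{jl}+O(\epsilon^3)$, where
$$\Theta_{jl}=[V-aA_j,A_l-A_j].$$
It follows that $k_j-k_lT_{jl}=-\epsilon^2\Theta_{jl}/2+O(\epsilon^3)$. By (14), $\Omega$ has the same expansion. As $\Theta_{jl}$ is skew-symmetric, (16) becomes
$$p_{jl}=\big(\tfrac14-\tfrac12\big)\epsilon^4\|\Theta_{jl}\|^2+O(\epsilon^5).$$

If $\Theta_{12}=\Theta_{13}=0$, then $V$ commutes with $A_2$ and $A_3$, so it is scalar and hence zero. Then $\Theta_{23}=-a[A_2,A_3]$ vanishes only for $a=0$. By compactness and homogeneity, $\mathcal Q(k)\le-c\epsilon^4(a^2+\|V\|^2)$ for small $\epsilon>0$. This gives the required subspace.

### E.3. Part (iii)

At a diagonal baseline, (4) shows that $H$ and $\mathcal M$ act entry by entry. Put $a_k=1.5+k/2$ and $t=0.1(y_1+y_2)$. On the $k$th diagonal entry, $H(y)$ multiplies by $1/\{2(a_k+t)^2\}>0$.

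Fix $k<l$ and let $v=(a_k+t,a_l+t)$. Primes denote evaluation at an independent copy $Y'$. By (4),
$$(\mathcal Mb)_{kl}(y)=E\Big\{\tilde w(y,Y')\frac{v_1'v_2'}{v_1v_2\,v^\top v'}\Big\}b_{kl}(y)-E\Big\{\frac{b_{kl}(Y')}{v^\top v'}\Big\}.$$
Write $v'=\lambda_1v+\lambda_2(-v_2,v_1)$. Then
$$\frac{|v|^2v_1'v_2'}{v_1v_2\,v^\top v'}=\lambda_1+\lambda_2\frac{v_1^2-v_2^2}{v_1v_2}-\frac{\lambda_2^2}{\lambda_1}.$$
The coefficients $\lambda_1,\lambda_2$ are affine in $Y'$, so their weighted expectations are $1$ and $0$. Let $\vartheta$ be the angle between $v$ and $v'$, and put $b_{kl}=|v|\varphi$. We obtain $|v|(\mathcal Mb)_{kl}=\mathcal L\varphi$, where
$$\mathcal L\varphi(y)=A(y)\varphi(y)-E\{\varphi(Y')\sec\vartheta\},\qquad A(y)=1-E\Big(\tilde w\frac{|v'|}{|v|}\sin^2\vartheta\sec\vartheta\Big).$$

Let $g=a_l-a_k$ and $\bar a=(a_k+a_l)/2\ge2.25$. Then $|v|^2=2(\bar a+t)^2+g^2/2$, and also $|v|^2\ge(1.8+g)^2\ge7.2g$. Therefore
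$$\frac{|v'|}{|v|}\le\frac{2.45}{2.05}<1.2,\qquad|\sin\vartheta|=\frac{g|t-t'|}{|v||v'|}\le\frac1{18}.$$
As $|\tilde w|\le7$, these bounds give $A\ge0.97$ and $1\le\sec\vartheta\le1.002$. So $H(y)$ is invertible, and the symmetric form $\mathcal B(\varphi)=E(\varphi\,\mathcal L\varphi)$ is positive definite on functions of mean zero.

We next show that $\mathcal B(1)<0$. Let $\zeta=150^{1/2}t$, which is symmetric with $E\zeta^2=1$ and $E\zeta^4=2.4$. Exchangeability of the coordinates of $Y$ gives $E(\tilde w\mid t,t')=1+\zeta\zeta'$. We can write $\sin^2\vartheta=c_0(\zeta-\zeta')^2\psi$, with $c_0>0$ and $1\le\psi\le(2.45/2.05)^4<2.05$. Also
$$\chi=\tfrac12(|v'|/|v|+|v|/|v'|)\sec\vartheta\in[1,1.02].$$
Symmetrizing in $Y,Y'$ and using $\sec\vartheta-1\ge\frac12\sin^2\vartheta$,
$$-\mathcal B(1)/c_0\ge E\big[\{(1+\zeta\zeta')\chi+\tfrac12\}(\zeta-\zeta')^2\psi\big].$$
For real $a$, direct expansion and the Cauchy–Schwarz inequality give
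$$E\{(a+\zeta\zeta')(\zeta-\zeta')^2\}=2a-2,\qquad E\{|a+\zeta\zeta'|(\zeta-\zeta')^2\}\le\{2(2a^2-4a+4.8)\}^{1/2}.$$
Use these with $a=1.5$ and $a=1$, together with $|\psi-1.525|\le0.525$ and $0\le(\chi-1)\psi\le0.041$. The result is
$$-\mathcal B(1)/c_0\ge1.525-0.525\sqrt{6.6}-0.041\sqrt{5.6}>0.07.$$

If $\mathcal L\varphi=0$, then $\varphi$ is continuous and $\mathcal B(\varphi-E\varphi)=(E\varphi)^2\mathcal B(1)\le0$. This forces $\varphi=0$. On bounded measurable functions, $\mathcal L$ is an invertible multiplication minus a compact operator. The Fredholm alternative gives a bounded inverse, and (iii) follows. ∎

## Appendix F. Proof of Proposition 2

Put $T_j=T(S_1,S_j)$. For a small constant $\kappa$, let
$$Q=(T_Y+\kappa\sigma\xi I)S_1(T_Y+\kappa\sigma\xi I),\qquad\xi\in\{-1,1\},\quad E(\xi\mid X)=tU,$$
where $0\le t\le c$. For commuting positive definite $A,B$, we have $T(AS_1A,BS_1B)=BA^{-1}$. Thus, with $A_x=T_j+\kappa\sigma tuI$,
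$$E\{T(A_xS_1A_x,Q)\mid X\}=A_XA_x^{-1}.$$
The right side is affine in $X$ and equals $I$ at $X=x$. So $A_xS_1A_x$ is both $Q^*(x)$ and a stationary point of $F(x,\cdot)$.

By (2), the signed measure defining $F(x,\cdot)$ differs from the law of $Q$ given $Y=j$ by $O(t)$ in total variation. Lemma 1 therefore gives (1) and the remaining assumptions of Xu & Li.

Moreover $\bar Q_j=S_j$, and $\|Q-\bar Q_Y\|\le\sigma$ for small $\kappa$. The trace of $Q^*(x)-S_j$ has absolute value at least $c\sigma t|u|$, so $\Delta\ge c\sigma t$. The chi-squared divergence from the law with $t=0$ is $t^2$. Take $t=cn^{-1/2}$ and argue as in Appendix C.3 for the first claim, and take $t=c$ for the second. ∎

## Appendix G. Technical lemmas

Let $\mathcal C'=\{S:(2\Lambda)^{-1}I\preceq S\preceq2\Lambda I\}$.

**Lemma 1.** *Let $\mu_0$ be a probability measure and $\nu$ a signed measure on $\mathcal C$, and put $f(S)=\int W^2(S,Q)\,d(\mu_0+\nu)$. Suppose that the total variation of $\nu$ is below a small constant depending on $d,\Lambda$. Then $f$ has a unique minimizer $S^*$ in $\mathbb S_{++}$. It lies in $\mathcal C'$, and in $\mathcal C$ if $\nu=0$. On $\mathcal C'$ the Hessian of $f$ has eigenvalues in $[c,C]$, and $\|\nabla f(S)\|\asymp\|S-S^*\|$. For all $S$, $f(S)-f(S^*)\ge c\min(1,\|S-S^*\|^2)$.*

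*Proof.* With $\dot Q=0$ and $\dot S\ne0$, (4) gives $-\operatorname{tr}(\dot S\dot T)=2\operatorname{tr}(T^{-1}\dot TS\dot T)>0$. So the Hessian of $W^2(\cdot,Q)$ is positive definite. Compactness gives the Hessian bounds for $f$ on $\mathcal C'$.

Let $f_0$ correspond to $\nu=0$, with minimizer $S_0$. The first-order condition is $S_0=\int(S_0^{1/2}QS_0^{1/2})^{1/2}d\mu_0$. Monotonicity of the matrix square root gives $\Lambda^{-1/2}S_0^{1/2}\preceq S_0\preceq\Lambda^{1/2}S_0^{1/2}$, so $S_0\in\mathcal C$.

The ball of radius $1/(2\Lambda)$ about $S_0$ lies in $\mathcal C'$. On its boundary and outside it, strong convexity in the ball and convexity along rays give $f_0(S)-f_0(S_0)\ge c(1+\|S\|)$. Since $|f(S)-f_0(S)|\le C\|\nu\|_{\rm TV}(1+\|S\|)$, we have $f(S)-f(S_0)\ge c'>0$ there. The minimum of $f$ is thus attained inside the ball, and the Hessian bounds give the remaining claims. ∎

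**Lemma 2.** *Let $\Psi:\mathbb S_{++}^2\to\mathbb S$ be twice continuously differentiable. Define $H_\Psi$ and $\mathcal M_\Psi$ by (7) with $\Psi$ in place of $T$, and assume that every $H_\Psi(y)$ is invertible. Let $g:\operatorname{supp}X\to\mathcal C$ be measurable, with $\sup_x\|g(x)-S_y\|\le\eta$. Let $e$ be bounded, with $e(\cdot,x)$ Lipschitz on $\mathcal C$ with constant $L(x)$, where $EL(X)\le\eta$. Suppose that, for all $x\in\operatorname{supp}X$,*
$$E[w(x,X)\{\Psi(g(x),g(X))+e(g(x),X)\}]=I.$$
*Define $\delta$ and $b$ from $g$ as in Section 2.2, and put $m(y)=E\{g(X)\mid Y=y\}$ and $\rho(y)=E\{Ue(m(y),X)\}$. Then, for small $\eta$ and with constants that may depend on $\Psi$,*
$$\delta\le C\|b\|_\infty,\qquad\|\mathcal M_\Psi b-\rho\|_\infty\le C\eta\delta.$$

*Proof.* Fix $y$ and define
$$A(S)=E[\tilde w(y,Y)\{\Psi(S,g(X))+e(S,X)\}],\qquad\Gamma(S)=E[U\{\Psi(S,g(X))+e(S,X)\}].$$
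By (2), $A(g(x))+u\Gamma(g(x))=I$.

Consider the convex set of $S\in\mathcal C$ within $\eta$ of $S_y$. On this set $A(S)+H_\Psi(y)S$ is $O(\eta)$-Lipschitz. So is $\Gamma$, because $E\{U\Psi(S,S_Y)\}=0$. Since $\|g(x)-m(y)\|\le\delta$,
$$H_\Psi(y)\{g(x)-m(y)\}=A(m(y))-I+u\Gamma(m(y))+O(\eta\delta).$$
Averaging over $Z$ given $Y=y$ shows that $A(m(y))-I=O(\eta\delta)$. Multiplying by $u$ and averaging then gives
$$H_\Psi(y)b(y)=\Gamma(m(y))+O(\eta\delta),\qquad g(x)-m(y)=ub(y)+O(\eta\delta).\tag{17}$$
Here we used that $H_\Psi(y)^{-1}$ is uniformly bounded, by continuity and compactness. The second relation gives $\delta\le C\|b\|_\infty+C\eta\delta$, which proves the first claim.

Using $E(U\mid Y)=0$ once more, followed by (17),
$$\begin{aligned}\Gamma(m(y))&=\rho(y)+E[U\{\Psi(m(y),g(X))-\Psi(m(y),m(Y))\}]\\&=\rho(y)+E\{U^2\partial_2\Psi(S_y,S_Y)b(Y)\}+O(\eta\delta).\end{aligned}$$
Substitution into the first relation of (17) proves the second claim. ∎
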